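# Ideal mixed-integer programming formulations for max pooling and other tree-structured neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Huchette, Ma, Tjandraatmadja and Vielma gave an explicit ideal mixed-integer programming (MIP) formulation, with no auxiliary continuous variables, for the maximum of two affine functions on a box. For $d\ge 3$ functions, their explicit formulation is hereditarily sharp but in general not ideal. We give an explicit ideal formulation for every $d$ when the weights are *tree-structured*: each of the $n$ inputs has at most two distinct weights among the $d$ functions, and the resulting bipartitions of the functions do not cross. This covers all ReLU neurons, max pooling with arbitrary bounds, and scalar-state recurrent ReLU units with nonnegative recurrent weights, unrolled to any depth. Separation takes $O(n\log d+d^2)$ time.

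The new inequalities extend to arbitrary weights, where they can be separated in strongly polynomial time. We show that the resulting formulation is ideal for all biases and boxes if and only if the weights are tree-structured.

**Keywords.** Mixed-integer programming, ideal formulations, neural networks, submodularity

## 1 Introduction

A trained neural network often ends up inside an optimization problem, for example when one certifies a classifier or selects an action from a learned value function. If the network is piecewise linear, MIP can solve such problems exactly. The model is assembled from formulations of the network's building blocks, so we would like each of these to be as tight as possible.

Many building blocks are maxima of affine functions. For the ReLU, which has two pieces, Anderson et al. [1, 2] found the tightest formulation in closed form, together with a linear-time separation routine. We extend their theorem to a class of blocks with arbitrarily many pieces.

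### 1.1 Background on MIP formulations

Let $f^k(x)=w^k\cdot x+b^k$ for $k\in[d]=\{1,\dots,d\}$, and let $D\subseteq\mathbb R^n$ be a box. We model the graph
$$\{(x,y): x\in D,\ y=\max_k f^k(x)\}.$$

A *non-extended formulation* is a polyhedron in variables $(x,y,z)$ whose points with binary $z$ project onto this graph. It is *sharp* if the polyhedron projects onto the convex hull of the graph. It is *hereditarily sharp* if it stays sharp, for the remaining part of the graph, whenever some binaries are fixed. It is *ideal* if $z$ is binary at every vertex.

Let $D_{|k}$ be the set of points of $D$ where $f^k$ attains the maximum. The *Cayley polytope* [2, 18] is
$$R=\operatorname{Conv}\bigcup_{k=1}^d\{(x,f^k(x),e^k):x\in D_{|k}\}.$$
Any linear description of $R$, together with $z\in\{0,1\}^d$, is an ideal formulation.

Two sets $A,B\subseteq[d]$ *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $[d]\setminus(A\cup B)$ are all nonempty.

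**Definition 1.** The weights are *tree-structured* if
$$w_i^k=c_i+\omega_i\,\mathbf 1[k\in A_i]\qquad\forall i\in[n],\ k\in[d],$$
where $c_i\in\mathbb R$, $\omega_i\ge0$, $\emptyset\ne A_i\subsetneq[d]$, and no two of the sets $A_i$ cross.

The biases are unrestricted. For $d=2$, all weights are tree-structured.

### 1.2 Contributions and outline

1. **An ideal formulation for any number of pieces (Theorem 1).** For tree-structured weights, we describe $R$ explicitly and separate over it in $O(n\log d+d^2)$ time. The case $d=2$ is the ReLU theorem of [1, 2]. The theorem is stated in Section 2 and proved in Section 4.
2. **Valid inequalities for all weights (Section 3).** The new inequalities extend to every maximum of affine functions on a box, with strongly polynomial separation.
3. **The exact reach of the formulation (Section 5).** If the weights are not tree-structured, the formulation fails to be ideal for some biases and some box. For unrestricted weights, testing membership in $R$ is at least as hard as deciding the feasibility of a linear system over a cube.
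4. **Applications (Section 6).** We treat max pooling, recurrent units and one-hot inputs. For max pooling, the formulation of [2] can miss exponentially many facets.

The formulation of [2] is already sharp, so the improvement lies in the joint space of $(x,y,z)$ and leaves the projection onto $(x,y)$ unchanged. We report no computational experiments.

### 1.3 Related prior work

Big-$M$ formulations for the ReLU and for max pooling are standard [16]. The closest work is [2]. Besides the results above, it gives two implicit descriptions of $R$ for all $d$. One is the extended formulation of Balas [4], with $d$ copies of $x$. The other is an infinite family of inequalities, separated by solving a convex program.

Later work on the ReLU includes its convex hull without the binary variable [15] and formulations between big-$M$ and the hull [17]. Anh-Nguyen and Huchette [3] treat piecewise linear activations, and Carrasco and Muñoz [8] treat convex and S-shaped ones. In all four papers the nonlinearity acts on a single linear form. In our setting, the differences $w^k-w^\ell$ can span a space of dimension $d-1$.

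Liu, Kronqvist and Oliveira [13] describe the hull of the graph of an input convex network by enumerating the vertices of the box. Wu, He and Tawarmalani [19] study envelopes of minima of submodular functions. Kis and Horváth [11] obtain facets of Cayley polytopes from cuts when a network representation is available. We know of no earlier explicit ideal non-extended formulation for the class of Definition 1.

Our proofs use several classical tools: the tree representation of cross-free families [7], Edmonds' greedy theorem [9], and the convex minorant construction of isotonic regression [5]. Equalizing a vector and reading a submodular minimizer from its negative entries is an idea of Fujishige [10]. The new inequalities are in the spirit of Hall's marriage condition and of Border's condition for auctions [6].

### 1.4 Standing assumptions and notation

We assume that $d\ge2$ and that $D$ has nonempty interior. Shifting and rescaling the inputs preserves tree structure. We therefore take $D=[0,1]^n$ in Theorem 1 and in Sections 3 and 4, without loss of generality.

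We write $\Delta^d$ for the standard simplex, $b=(b^1,\dots,b^d)$, and $z(S)=\sum_{k\in S}z_k$. Running times count arithmetic operations and comparisons.

## 2 Motivating example: max pooling over a box

### 2.1 The hereditarily sharp formulation is not ideal

For $y=\max_k x_k$ with $0\le x_k\le U_k$, the formulation of [2] consists of the variable bounds, $z\in\Delta^d$, and
$$\max_\ell x_\ell\le y\le\sum_k\min\{x_k,U_kz_k\}.$$

**Example 1.** Let $U=(1,M,M)$ with $M>1$. The point
$$x=(1,0,1),\qquad y=1,\qquad z=(0,\,1-1/M,\,1/M)$$
satisfies these constraints. Both $x_1$ and $x_2$ are at their bounds, so every point in a convex combination producing $x$ has first coordinate $1$ and second coordinate $0$. Hence every point of $R$ with this $x$ has $z_2=0$. The relaxation can thus place weight arbitrarily close to one on a piece that the hull excludes.

The missing inequality is $(1-x_1)+x_2\ge z_2$. It says that piece 2 can be active only if the input is far enough from the corner that favors piece 1.

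### 2.2 An ideal formulation for tree-structured neurons

Let the weights be tree-structured and let $D=[0,1]^n$. The corner that favors piece $\ell$ is $\chi^\ell$, where $\chi^\ell_i=\mathbf 1[\ell\in A_i]$. The distance from this corner in coordinate $i$ is the affine function
$$\xi_i^\ell(x)=\begin{cases}1-x_i&\text{if }\ell\in A_i,\\ x_i&\text{otherwise.}\end{cases}$$
For $I\subseteq[n]$, define the constants
$$\rho_{k\ell}(I)=\max\Big\{0,\ f^\ell(\chi^\ell)-f^k(\chi^\ell)-\sum_{i\notin I}|w_i^k-w_i^\ell|\Big\}.$$
This is the part of the lead of piece $\ell$ over piece $k$ that the inputs outside $I$ cannot erase.

**Theorem 1.** *Let the weights be tree-structured and let $D=[0,1]^n$. Consider the system*
$$
\begin{aligned}
&y\ge f^\ell(x)&&\forall \ell\in[d]&&\text{(1a)}\\
&y\le c\cdot x+b\cdot z+\sum_{i\in I}\omega_ix_i+\sum_{i\notin I}\omega_i\,z(A_i)&&\forall I\subseteq[n]&&\text{(1b)}\\
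&\sum_{i\in I}\omega_i\,\xi_i^\ell(x)\ge\sum_{k=1}^d\rho_{k\ell}(I)\,z_k&&\forall \ell\in[d],\ I\subseteq[n]&&\text{(1c)}\\
&(x,z)\in[0,1]^n\times\Delta^d.&&&&\text{(1d)}
\end{aligned}
$$

1. *System (1) describes $R$. With $z\in\{0,1\}^d$, it is an ideal formulation of $y=\max_kf^k(x)$.*
2. *If each $f^k$ is the unique maximum somewhere in $D$, then every inequality in (1b) is facet-defining.*
3. *After a one-time preprocessing of the neuron, a most violated inequality in each of (1a), (1b) and (1c) can be found in $O(n\log d+d^2)$ time, for any point satisfying (1d).*

Some inequalities in (1c) may be redundant, but exponentially many can be necessary (Proposition 6). For $n\ge d$, the separation bound is no worse than the $O(nd)$ bound of [2] for the weaker formulation.

## 3 General machinery: comparing pieces

In this section the weights are arbitrary.

### 3.1 A primal view

A *decomposition* of $(x,z)\in D\times\Delta^d$ is a tuple $X=(X^1,\dots,X^d)\in D^d$ with $\sum_kz_kX^k=x$. Its *value* is $\sum_kz_kf^k(X^k)$. It is *consistent* if $X^k\in D_{|k}$ whenever $z_k>0$. Since each $D_{|k}$ is convex, we have the following.

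**Observation 1.** *A point $(x,y,z)$ with $(x,z)\in D\times\Delta^d$ lies in $R$ if and only if $(x,z)$ has a consistent decomposition of value $y$.*

Let $\Phi(x,z)$ be the largest value of any decomposition, consistent or not. Anderson et al. [2, Section 3.2] prove that
$$\max_\ell f^\ell(x)\le y\le\Phi(x,z),\qquad (x,z)\in D\times\Delta^d\tag{2}$$
is a hereditarily sharp formulation.

For $\ell\in[d]$ and $S\subseteq[d]$, define
$$H_\ell(S;x,z)=\max_X\ \sum_{k\in S}z_k\,(f^k-f^\ell)(X^k),$$
where the maximum is again over all decompositions. In a consistent decomposition, every term of this sum is nonnegative. So $R$ satisfies the *comparison inequalities*
$$H_\ell(S;x,z)\ge0\qquad\forall \ell\in[d],\ S\subseteq[d].\tag{3}$$
We omit the arguments $x,z$ when they are fixed. By definition,
$$H_\ell([d]\setminus\{\ell\})=\Phi-f^\ell(x).\tag{4}$$

### 3.2 An explicit form

The next lemma is the greedy solution of a continuous knapsack problem.

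**Lemma 1.** *Let $g^k(x)=\alpha^k\cdot x+\gamma^k$ for $k\in[d]$. The maximum of $\sum_kz_kg^k(X^k)$ over all decompositions equals*
$$\sum_k\gamma^kz_k+\sum_{i=1}^n\int_0^\infty\Big(\min\big\{x_i,\ z(\{k:\alpha_i^k>\tau\})\big\}+\min\big\{0,\ 1-x_i-z(\{k:\alpha_i^k<-\tau\})\big\}\Big)\,d\tau .$$

*Proof.* The coordinates can be optimized independently. Coordinate $i$ contributes
$$\int_0^\infty\Big(\sum_{k:\alpha_i^k>\tau}z_kX_i^k-\sum_{k:\alpha_i^k<-\tau}z_kX_i^k\Big)\,d\tau .$$
For every $T\subseteq[d]$,
$$\max\{0,\ x_i-1+z(T)\}\le\sum_{k\in T}z_kX_i^k\le\min\{x_i,\ z(T)\}.$$
Raise the $X_i^k$ from $0$ to $1$ in order of decreasing $\alpha_i^k$, stopping when $\sum_kz_kX_i^k=x_i$. This attains the upper bound on every initial segment of the order and the lower bound on every final segment. ∎

**Proposition 1.** *For arbitrary weights, (2)–(3) is a hereditarily sharp formulation whose relaxation contains $R$. It can be separated in strongly polynomial time.*

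*Proof.* The integrands in Lemma 1 are step functions. So $\Phi$ and each $H_\ell(S)$ equal a linear function plus a finite nonnegative combination of minima of two affine functions of $(x,z)$. Hence (2)–(3) defines a polyhedron. It lies between $R$ and (2), which have the same points with binary $z$, so it inherits hereditary sharpness from (2).

Apply Lemma 1 with $g^k=f^k-f^\ell$ for $k\in S$ and $g^k=0$ otherwise. The first term is modular in $S$. Each minimum is a concave function of $z(S\cap T)$, for a set $T$ independent of $S$, and is therefore submodular in $S$. Thus $H_\ell$ is submodular and can be minimized in strongly polynomial time [14]. If (2) or (3) fails, selecting the active term of each minimum gives a violated linear inequality. ∎

## 4 Deriving the ideal formulation

Let the weights be tree-structured and fix $(x,z)\in D\times\Delta^d$. We show that, if (3) holds, both bounds on $y$ in (2) are reached by consistent decompositions.

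Let $K=\{k:z_k>0\}$. For a vector $t$ indexed by a subset of $K$, write $t[S]=\sum_{k\in S}z_kt_k$. A *sublevel set* of $t$ is a set of the form $\{k:t_k\le\tau\}$.

### Step 1: Identify (1) with (2)–(3)

Lemma 1, applied to the functions $f^k(x)-c\cdot x$, gives
$$\Phi=c\cdot x+b\cdot z+\sum_i\omega_i\min\{x_i,z(A_i)\}.$$
So (1b) says that $y\le\Phi$.

Let $B_i^\ell$ be whichever of $A_i$ and $[d]\setminus A_i$ does not contain $\ell$, and let $\beta_{k\ell}=(f^k-f^\ell)(\chi^\ell)$. Then $|w_i^k-w_i^\ell|=\omega_i\mathbf 1[k\in B_i^\ell]$, and
$$f^k-f^\ell=\beta_{k\ell}+\sum_{i:\,k\in B_i^\ell}\omega_i\,\xi_i^\ell .\tag{5}$$
Lemma 1 in the reflected coordinates $\xi^\ell$ gives
$$H_\ell(S)=\sum_{k\in S}\beta_{k\ell}z_k+\sum_i\omega_i\min\{\xi_i^\ell(x),\ z(S\cap B_i^\ell)\}.\tag{6}$$

Write the last sum as a minimum over the set $I$ of indices where the first term is selected. For fixed $I$, the best $S$ consists of those $k$ for which $\beta_{k\ell}+\sum_{i\notin I}|w_i^k-w_i^\ell|<0$. Therefore
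$$\min_SH_\ell(S)=\min_I\Big(\sum_{i\in I}\omega_i\xi_i^\ell(x)-\sum_k\rho_{k\ell}(I)z_k\Big),\tag{7}$$
and (1c) is equivalent to (3).

### Step 2: Place the inputs on a tree

The sets $B_i^d$ do not cross and all avoid $d$, so any two are nested or disjoint. Add to this family the set $[d-1]$ and its singletons, and make one node for each distinct set. Join each set other than $[d-1]$ to the smallest set that strictly contains it. Join $[d-1]$ to a new node labeled $d$.

The result is a tree with leaves $1,\dots,d$ and at most $2d-3$ edges. For each input $i$, one edge separates the leaves in $A_i$ from the others. Assign $i$ to that edge.

An *arc* $a=(u,v)$ is an oriented edge, and $\bar a=(v,u)$ is its reverse. Let $N_a=N_{\bar a}$ be the set of inputs assigned to the edge. Let $C_a$ be the set of leaves on the side of $u$, and let $K_a=C_a\cap K$. Setting $b^u=0$ at internal nodes $u$, define
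$$g_a(x)=b^u-b^v+\sum_{i\in N_a:\,A_i=C_a}\omega_ix_i-\sum_{i\in N_a:\,A_i\ne C_a}\omega_ix_i .$$
Then $g_{\bar a}=-g_a$. Summing along the directed path from leaf $k$ to leaf $\ell$ gives
$$f^k-f^\ell=\sum_{a\in\operatorname{path}(k,\ell)}g_a.\tag{8}$$

For $i\in N_a$, let $\xi_i^a(x)=x_i$ if $A_i=C_a$, and $\xi_i^a(x)=1-x_i$ otherwise. Then $g_a=\gamma_a+\sum_{i\in N_a}\omega_i\xi_i^a$ for a constant $\gamma_a$. Define the concave function
$$F_a(\sigma)=\gamma_a\sigma+\sum_{i\in N_a}\omega_i\min\{\xi_i^a(x),\sigma\},\qquad\sigma\in[0,1].$$
It satisfies $F_a(0)=0$ and
$$F_{\bar a}(\sigma)=F_a(1-\sigma)-F_a(1),\tag{9}$$
because both sides of (9) equal $-\gamma_a\sigma+\sum_{i\in N_a}\omega_i\min\{0,\,1-\xi_i^a(x)-\sigma\}$.

If $a$ points toward leaf $\ell$ and $i\in N_a$, then $\xi_i^a=\xi_i^\ell$ and $C_a=B_i^\ell$. Evaluating (8) at $\chi^\ell$ gives $\beta_{k\ell}=\sum_{a\in\operatorname{path}(k,\ell)}\gamma_a$. So (6) becomes
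$$H_\ell(S)=\sum_{a\text{ pointing toward }\ell}F_a\big(z(S\cap K_a)\big).\tag{10}$$

### Step 3: Treat the two directions of an edge separately

Call $t^a\in\mathbb R^{K_a}$ *admissible for $a$* if $t^a[S]\le F_a(z(S))$ for all $S\subseteq K_a$, with equality for $S=K_a$.

**Lemma 2.** *Suppose that $t^a$ is admissible for $a$, for every arc $a$. Then there is a decomposition $X$ with $g_a(X^k)=t^a_k$ for all arcs $a$ and all $k\in K_a$.*

*Proof.* Put $X^k=x$ for $k\notin K$. Different edges carry different inputs, so it suffices to treat one pair $a,\bar a$.

Define $t\in\mathbb R^K$ to be $t^a$ on $K_a$ and $-t^{\bar a}$ on $K_{\bar a}$. Let $m=z(K_a)$. For $S\subseteq K$, put $S_1=S\cap K_a$ and $S_2=S\cap K_{\bar a}$. By admissibility, (9), and concavity with $z(S_1)\le m$,
$$
\begin{aligned}
t[S_2]&=t^{\bar a}[K_{\bar a}\setminus S_2]-t^{\bar a}[K_{\bar a}]\\
&\le F_{\bar a}(1-m-z(S_2))-F_{\bar a}(1-m)\\
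&=F_a(m+z(S_2))-F_a(m)\\
&\le F_a(z(S))-F_a(z(S_1)).
\end{aligned}
$$
Adding $t[S_1]\le F_a(z(S_1))$ gives $t[S]\le F_a(z(S))$. For $S=K$, every step is an equality.

Thus $(z_kt_k)_{k\in K}$ lies in the base polytope of the submodular function $S\mapsto F_a(z(S))$. By the greedy theorem [9, 10], this polytope is the convex hull of one vector for each ordering $k_1,k_2,\dots$ of $K$. That vector has entry $F_a(m_j)-F_a(m_{j-1})$ in position $k_j$, where $m_j=z_{k_1}+\dots+z_{k_j}$.

Given an ordering, choose the inputs $i\in N_a$ so that
$$\xi_i^a(X^{k_j})=\frac{\min\{\xi_i^a(x),m_j\}-\min\{\xi_i^a(x),m_{j-1}\}}{z_{k_j}}\in[0,1].\tag{11}$$
The $z$-weighted average of these numbers is $\xi_i^a(x)$, and $z_{k_j}g_a(X^{k_j})=F_a(m_j)-F_a(m_{j-1})$. A convex combination of such choices therefore has $g_a(X^k)=t_k$ for all $k\in K$. Since $g_{\bar a}=-g_a$, this proves the claim for both arcs. ∎

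### Step 4: Reach the largest output

The maxima defining the different $H_\ell(S)$ may be attained by different decompositions. We need a single decomposition in which each piece $k\in K$ beats or ties all its competitors at $X^k$. We build it by passing vectors of leads along the arcs, using each arc to make the leads as equal as possible.

**Lemma 3.** *For every arc $a$ and every $r\in\mathbb R^{K_a}$, there is an admissible $t$ with the following property. Each sublevel set $S$ of $s=r+t$ is also a sublevel set of $r$ and satisfies $t[S]=F_a(z(S))$.*

*Proof.* The case $K_a=\emptyset$ is trivial. Otherwise, number $K_a$ as $1,\dots,p$ so that $r_1\le\dots\le r_p$, and put $m_j=z_1+\dots+z_j$. Let $\Lambda$ be the greatest convex function on $[0,m_p]$ with
$$\Lambda(m_j)\le F_a(m_j)+\sum_{k\le j}z_kr_k\qquad(j=0,\dots,p).$$
It is linear on each interval $[m_{j-1},m_j]$. It meets these bounds at both endpoints and wherever its slope changes.

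Let $s_j$ be the slope on $[m_{j-1},m_j]$, so that $s_1\le\dots\le s_p$, and put $t_j=s_j-r_j$. Then
$$\sum_{k\le j}z_kt_k\le F_a(m_j),\quad\text{with equality if }j\in\{0,p\}\text{ or }s_j<s_{j+1}.\tag{12}$$

We claim that $t_j\ge t_{j+1}$. If $s_j=s_{j+1}$, this follows from $r_j\le r_{j+1}$. If $s_j<s_{j+1}$, then (12) and concavity give
$$t_j\ge\frac{F_a(m_j)-F_a(m_{j-1})}{z_j}\ge\frac{F_a(m_{j+1})-F_a(m_j)}{z_{j+1}}\ge t_{j+1}.$$
In this second case we also get $r_j=s_j-t_j<s_{j+1}-t_{j+1}=r_{j+1}$. Together with (12), this proves the statement about sublevel sets.

It remains to check admissibility. Since $t$ is nonincreasing, for any $S$ the sum $t[S]$ is at most the value at $z(S)$ of the piecewise linear interpolant of the points $(m_j,\sum_{k\le j}z_kt_k)$. By (12) and concavity, this interpolant lies below $F_a$. Equality for $S=K_a$ is the case $j=p$ of (12). ∎

The *predecessors* of $a=(u,v)$ are the arcs $(u',u)$ with $u'\ne v$. Define $r^a,t^a,s^a\in\mathbb R^{K_a}$ recursively as follows.

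- If $u$ is a leaf, put $r^a=0$.
- Otherwise, the sets $K_{a'}$ of the predecessors $a'$ partition $K_a$. Let $r^a$ be the concatenation of the vectors $s^{a'}$.
- Obtain $t^a$ and $s^a=r^a+t^a$ from Lemma 3.

Let $a_\ell$ be the arc entering leaf $\ell$. Then $K_{a_\ell}=K\setminus\{\ell\}$, and
$$s_k^{a_\ell}=\sum_{a\in\operatorname{path}(k,\ell)}t^a_k.\tag{13}$$

**Lemma 4.** *For $S\subseteq K\setminus\{\ell\}$, we have $s^{a_\ell}[S]\le H_\ell(S)$, with equality if $S$ is a sublevel set of $s^{a_\ell}$. In particular, $S_\ell=\{k:s_k^{a_\ell}<0\}$ minimizes $H_\ell$ over all subsets of $[d]$.*

*Proof.* By (13), $s^{a_\ell}[S]=\sum_a t^a[S\cap K_a]$, summed over the arcs pointing toward $\ell$. Admissibility and (10) give the inequality.

Suppose that $S\cap K_a$ is a sublevel set of $s^a$. By Lemma 3, the term for $a$ equals $F_a(z(S\cap K_a))$, and $S\cap K_a$ is a sublevel set of $r^a$. Hence $S\cap K_{a'}$ is a sublevel set of $s^{a'}$ for each predecessor $a'$. Starting from $a_\ell$, this gives equality in every term.

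Finally, $S_\ell$ is a sublevel set that minimizes $s^{a_\ell}[S]$. Elements outside $K\setminus\{\ell\}$ do not affect $H_\ell$. ∎

**Proposition 2.** *If (3) holds, then $(x,z)$ has a consistent decomposition of value $\Phi$.*

*Proof.* Apply Lemma 2 to the vectors $t^a$. By (8) and (13),
$$(f^k-f^\ell)(X^k)=s_k^{a_\ell}\qquad\forall k\in K,\ \ell\in[d]\setminus\{k\}.$$
If some $S_\ell$ were nonempty, Lemma 4 would give $H_\ell(S_\ell)=s^{a_\ell}[S_\ell]<0$, contradicting (3). So all these differences are nonnegative, and $X$ is consistent.

The set $K\setminus\{\ell\}$ is itself a sublevel set. By Lemma 4 and (4), the value of $X$ is
$$f^\ell(x)+s^{a_\ell}[K\setminus\{\ell\}]=f^\ell(x)+H_\ell([d]\setminus\{\ell\})=\Phi.\qquad∎$$

### Step 5: Reach the smallest output

A *branch* is a family $(h^\ell)_{\ell\in A}$ of affine functions, with $A\subseteq[d]$, built by the following rules.

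- *Leaf.* Take a single label $\ell$, with $h^\ell=0$.
- *Join.* Take the union of branches that have disjoint labels and depend on disjoint sets of inputs.
- *Shift.* Add one affine function $g$ to all members of a branch, where $g$ uses none of the inputs of that branch.

The family $(f^\ell-f^d)_{\ell\in[d]}$ is a branch. To build it, follow the arcs toward leaf $d$, shifting by $g_a$ along each arc and joining at each internal node. Then join with the leaf $d$, and apply (8).

For a branch, let $\Theta$ be the set of $\theta\in\mathbb R^K$ for which some decomposition satisfies
$$h^\ell(X^k)\le\theta_k\quad\forall\ell\in A,\ k\in K,\qquad\text{with equality when }\ell=k.$$

**Lemma 5.** *Let $\theta\in\Theta$ satisfy $\theta[K]>\max_{\ell\in A}h^\ell(x)$, and let $\theta_p$ be a largest entry of $\theta$. Then $\theta-\varepsilon e^p\in\Theta$ for all sufficiently small $\varepsilon>0$.*

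*Proof.* We use induction on the construction of the branch. Recall that decompositions can be chosen independently on disjoint sets of inputs.

*Leaf.* Here $\Theta$ consists of the vectors $\theta\ge0$, with $\theta_\ell=0$ if $\ell\in K$. Since $\theta[K]>0$, we have $\theta_p>0$, and so $p\ne\ell$. Hence $\theta_p$ can be decreased.

*Join.* Here $\Theta$ is the intersection of the sets of the joined branches. The hypothesis on $\theta$ holds for each of them, so induction applies with the same $p$.

*Shift.* Let $\Theta_0$ be the set of the branch before the shift. Then $\Theta=\Theta_0+G$, where
$$G=\{(g(X^k))_{k\in K}:X\text{ is a decomposition}\}.$$
Write $\theta=\mu+t$ with $\mu\in\Theta_0$ and $t\in G$. Since $t[K]=g(x)$, the vector $\mu$ satisfies the hypothesis of the lemma for the earlier branch. If $\mu_p$ is a largest entry of $\mu$, we are done by induction.

Otherwise, let $\mu_q>\mu_p$ be a largest entry. Then
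$$\eta:=t_p-t_q=(\theta_p-\theta_q)+(\mu_q-\mu_p)>0.$$
Take a decomposition realizing $t$. For $0<\delta\le\min\{z_p,z_q\}$, replace $X^p$ and $X^q$ by
$$X^p+\frac\delta{z_p}(X^q-X^p)\qquad\text{and}\qquad X^q+\frac\delta{z_q}(X^p-X^q).$$
This is again a decomposition, so
$$t-\frac{\delta\eta}{z_p}e^p+\frac{\delta\eta}{z_q}e^q\in G.$$
By induction, $\mu-(\delta\eta/z_q)e^q\in\Theta_0$ for small $\delta$. Adding these two vectors gives $\theta-(\delta\eta/z_p)e^p\in\Theta$. ∎

**Proposition 3.** *If $(x,z)$ has a consistent decomposition, then it has one of value at most $\max_\ell f^\ell(x)$.*

*Proof.* For the branch $(f^\ell-f^d)_{\ell\in[d]}$, the set $\Theta$ consists of the vectors $\big((f^k-f^d)(X^k)\big)_{k\in K}$ with $X$ consistent. It is nonempty and compact. By Lemma 5, a minimizer of $\theta[K]$ over $\Theta$ satisfies
$$\theta[K]\le\max_\ell f^\ell(x)-f^d(x).$$
The corresponding decomposition has value $\theta[K]+f^d(x)$. ∎

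### Step 6: Prove Theorem 1

*Ideality.* By Step 1, system (1) is equivalent to (2)–(3), so it is valid for $R$. Conversely, let $(x,y,z)$ satisfy (1). Propositions 2 and 3 and Observation 1 give points $(x,y^-,z)$ and $(x,y^+,z)$ of $R$ with $y^-\le y\le y^+$. By convexity, $(x,y,z)\in R$.

*Facets.* By (5), the corner $\chi^k$ maximizes $f^k-f^\ell$ over $D$ for every $\ell$. Under the hypothesis, $f^k$ is therefore the unique maximum near $\chi^k$. At a point $(x,f^k(x),e^k)$, the slack of (1b) is
$$\sum_{i\in I:\,k\notin A_i}\omega_ix_i+\sum_{i\notin I:\,k\in A_i}\omega_i(1-x_i).$$
It vanishes at $x=\chi^k$, for each $k$.

Since $\emptyset\ne A_i\ne[d]$, each input $i$ is absent from this expression for some $k$. For that $k$, coordinate $i$ can move away from $\chi^k$ within the face. So the projection of the face onto $(x,z)$ has dimension $n+d-1$.

The hypothesis also forces $\omega_i>0$ for some $i$. That input is present in the slack for some $k$, and moving it away from $\chi^k$ makes the slack positive. The face is therefore proper. As $\dim R\le n+d$, it is a facet.

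*Separation.* The preprocessing builds the tree of Step 2. Tree traversals give all values $f^\ell(x)$ and $z(A_i)$ in $O(n+d)$ time. This handles (1a), and it handles (1b) with $I=\{i:x_i<z(A_i)\}$.

For (1c), compute all vectors $s^a$, first for the arcs pointing toward leaf $d$ and then for the others. Suppose that $r^a$ is available in sorted order. To evaluate $F_a$ at $m_1<\dots<m_p$, locate each $\xi_i^a(x)$ among these points by binary search, and take prefix sums of $\omega_i$ and $\omega_i\xi_i^a(x)$. One stack scan then computes $\Lambda$. This costs $O(|N_a|\log d+d)$ and returns $s^a$ in sorted order.

The sorted vectors $r^a$ come from merging. At a node of degree $\nu$, the first pass merges $\nu-1$ lists. The second pass merges all $\nu$ incoming lists once, and omits one list for each outgoing arc. Both passes take $O(\nu d)$ time at that node. The degrees sum to $O(d)$, so the total is $O(n\log d+d^2)$.

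Choose $\ell$ to minimize $s^{a_\ell}[S_\ell]$, and put
$$I=\{i:\xi_i^\ell(x)<z(S_\ell\cap B_i^\ell)\}.$$
By Lemma 4, (6) and (7), the pair $(\ell,I)$ has the least slack in (1c). The set $I$ and all coefficients $\rho_{k\ell}(I)$ are obtained by tree traversals in $O(n+d)$ time. ∎

## 5 Weights without tree structure

Definition 1 captures exactly the weights for which the approach always succeeds.

**Proposition 4.** *If the weights are not tree-structured, there are biases, a box, and a point $(x,y,z)\in R$ such that $(x,\max_\ell f^\ell(x),z)\notin R$. Consequently, (2)–(3) is ideal for all biases and boxes if and only if the weights are tree-structured.*

*Proof.* We first arrange that two pieces $p$ and $q$ are each the unique maximum somewhere, while $D_{|p}\cap D_{|q}=\emptyset$. There are two cases.

*Case 1: some input $i$ has three distinct weights $w_i^p<w_i^m<w_i^q$.* Fix the other inputs at $0$, and set $b^p=b^q=0$ and $b^m=1$. Then $f^m-1$ is a convex combination of $f^p$ and $f^q$.

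*Case 2: each input has at most two weights, but $A_i$ and $A_j$ cross for some $i,j$ with $\omega_i,\omega_j>0$.* Choose
$$p\notin A_i\cup A_j,\qquad q\in A_i\cap A_j,\qquad m\in A_i\setminus A_j,\qquad m'\in A_j\setminus A_i.$$
Fix the other inputs at $0$, and set $b^p=b^q=0$ and $b^m=b^{m'}=1$. Then $f^m+f^{m'}=f^p+f^q+2$.

These cases are exhaustive, because an input with $\omega_i=0$ can be given a singleton $A_i$, which crosses nothing.

In both cases $\max_\ell f^\ell\ge\min\{f^p,f^q\}+1$, so $p$ and $q$ are never maximal together. Let the free inputs range over $[-M,M]$ with $M$ large, and give all remaining pieces sufficiently negative biases. Then $f^p$ is the unique maximum at the lowest corner $X^p$, and $f^q$ is the unique maximum at the highest corner $X^q$. These properties persist when the fixed inputs range over a sufficiently short interval $[0,\delta]$.

Now put $z=(1-\varepsilon)e^p+\varepsilon e^q$ and $x=(1-\varepsilon)X^p+\varepsilon X^q$. Then $(x,y,z)\in R$ for some $y$. For small $\varepsilon>0$, we have $\max_\ell f^\ell(x)=f^p(x)$. A consistent decomposition $Y$ of value $f^p(x)$ would satisfy $f^q(Y^q)=f^p(Y^q)$. This would put $Y^q$ in $D_{|p}\cap D_{|q}$, which is empty.

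So $(x,f^p(x),z)$ lies outside $R$, although it satisfies (2)–(3). Since (2)–(3) is bounded and has the same binary points as $R$, it is not ideal. The other direction is Theorem 1. ∎

For these instances, no valid inequalities on $(x,z)$ and no valid upper bounds on $y$ can make (2) ideal. New lower bounds on $y$ are required. For unrestricted weights there is also an algorithmic obstacle.

**Proposition 5.** *Deciding whether a system $\alpha^j\cdot u\le\kappa_j$ $(j\in[m])$ has a solution $u\in[-1,1]^r$ reduces in linear time to one membership test for $R$, with $n=r+1$ and $d=m+2$.*

*Proof.* Let $M=1+\max_j(\|\alpha^j\|_1+|\kappa_j|)$. On inputs $(u,v)\in[-1,1]^{r+1}$, take the pieces
$$f^j=\alpha^j\cdot u-\kappa_j\quad(j\in[m]),\qquad f^{m+1}=0,\qquad f^{m+2}=Mv.$$
Test the point with input $0$, $y=M/2$ and $z=(e^{m+1}+e^{m+2})/2$.

If $u$ solves the system, then $X^{m+1}=(u,-1)$ and $X^{m+2}=(-u,1)$ give a consistent decomposition of value $M/2$. Conversely, in any consistent decomposition, the first $r$ coordinates of $X^{m+1}$ solve the system. ∎

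## 6 Applications to network building blocks

### 6.1 The ReLU

For $d=2$, equation (4) shows that (3) follows from (2), so (1c) can be dropped. Take $f^1=w\cdot x+b$ and $f^2=0$, and reflect inputs so that $w\ge0$. Then (1b) reads
$$y\le\sum_{i\in I}w_ix_i+\Big(b+\sum_{i\notin I}w_i\Big)z_1 .$$
Theorem 1 thus reduces to the ideal formulation, the facet statement and the $O(n)$ separation of [1, 2].

### 6.2 Max pooling

**Corollary 1.** *Consider $y=\max_kx_k$ on the box $[L,U]$. Abbreviate*
$$\phi_k=\min\{x_k-L_k(1-z_k),\ U_kz_k\},\qquad L^*=\max_\ell L_\ell.$$
*An ideal formulation consists of $(x,z)\in[L,U]\times\Delta^d$, $z\in\{0,1\}^d$, and, for all $\ell\in[d]$,*
$$x_\ell\le y\le\sum_k\phi_k,\qquad \phi_\ell\ge L^*z_\ell,\qquad x_\ell\le U_\ell z_\ell+\sum_{k\ne\ell}\min\{\phi_k,U_\ell z_k\}.$$

*Proof.* The weights are tree-structured with $A_i=\{i\}$, so (2)–(3) describes $R$. The largest value of $z_kX_k^k$ over decompositions is $\phi_k$. Hence $\Phi=\sum_k\phi_k$, and for $\ell\notin S$,
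$$H_\ell(S)=\sum_{k\in S}\phi_k-\max\{L_\ell z(S),\ x_\ell-U_\ell(1-z(S))\}.$$
Impose $H_\ell(S)\ge0$ for each term of the maximum and all $S$. Since $\phi_k\ge L_kz_k$ always holds, this gives the stated constraints. ∎

**Proposition 6.** *For max pooling with $d\ge3$, $L=0$, $U=(1,M,\dots,M)$ and $M>1$, the $2^{d-1}-2$ inequalities*
$$(1-x_1)+\sum_{k\in J}x_k\ge z(J),\qquad\emptyset\ne J\subsetneq\{2,\dots,d\},$$
*define distinct facets of $R$. None of them is implied by (2).*

*Proof.* After rescaling, these are the inequalities (1c) with $\ell=1$ and $I=\{1\}\cup J$. Let $J'=\{2,\dots,d\}\setminus J$. The following points of $R$ are tight, with all unlisted inputs equal to zero:

- $z=e^1$, $x_1=y=1$, and $x_j\in[0,1]$ for $j\in J'$;
- $z=e^j$ with $j\in J'$, $x_1=1$, and $x_j=y\in[1,M]$;
- $z=e^k$ with $k\in J$, and $x_1=x_k=y\in[0,1]$.

In $(x,y)$-space, they give the directions $(e^j,0)$ and $(e^j,1)$ for $j\in J'$, and $(e^1+e^k,1)$ for $k\in J$. These span $|J'|+1+|J|=d$ dimensions. The $d$ values of $z$ add $d-1$ more. The point $(0,0,e^1)\in R$ is not tight. So $\dim R=2d$, and the face is a facet.

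Its inequality is therefore unique up to scaling and adding multiples of the equation $z([d])=1$, and any valid system that implies it must contain it. System (2) contains only variable bounds and inequalities involving $y$. ∎

### 6.3 Deep cascades and recurrent units

Consider any expression built from affine functions by taking maxima, multiplying by nonnegative constants, and adding affine functions, in which each input is read only once. Expanding it gives one piece for each innermost affine function. Each input has a common weight on the pieces of one subexpression and weight zero elsewhere. Subexpressions are nested or disjoint, so Theorem 1 applies at every depth.

One example is pooling over affine functions of disjoint patches. Another is a single unit of an independently recurrent network [12] with a nonnegative recurrent weight.

**Corollary 2.** *Let $h_0$ be a constant and let*
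$$h_t=\max\{0,\ u_th_{t-1}+v^t\cdot x^t+\kappa_t\}\qquad(t=1,\dots,T),$$
*where $u_t\ge0$ and $(x^1,\dots,x^T)$ ranges over a box in $\mathbb R^n$. After rescaling, (1) is an ideal formulation of the graph of $h_T$, with $T+1$ binaries and no variables for the intermediate states. It can be separated in $O(n\log(T+1)+T^2)$ time.*

*Proof.* Let $\pi_t=\prod_{j=t+1}^Tu_j$. By induction, $h_T$ is the maximum over $k=0,\dots,T$ of
$$f^k=\mathbf 1[k=0]\,\pi_0h_0+\sum_{t>k}\pi_t(v^t\cdot x^t+\kappa_t).$$
The inputs of step $t$ split the pieces into $\{k<t\}$ and $\{k\ge t\}$. These bipartitions do not cross. ∎

### 6.4 Ordered and one-hot inputs

**Corollary 3.** *Let the weights be tree-structured. Restrict the unit cube by any constraints $x_i\le x_j$ between inputs with $A_i=A_j$. Then (1), together with these constraints and $z\in\{0,1\}^d$, is ideal for the neuron on the restricted domain.*

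*Proof.* Validity is clear. For the converse, repeat Steps 3–5 with decompositions in the restricted domain. Formula (11) applies the same nondecreasing map to $x_i$ and $x_j$, so it preserves $x_i\le x_j$. Step 5 uses only that the domain is a product, over the edges of the tree, of compact convex sets. This remains true. ∎

Now suppose that a categorical feature is encoded by $\lambda\in\Delta^p$, with weight vector $\alpha$ on the pieces in a set $A$ and $\alpha'$ on the others. Order the categories so that $\delta_j=\alpha_j-\alpha'_j$ is nonincreasing, and put $x_j=\lambda_1+\dots+\lambda_j$. The simplex becomes $0\le x_1\le\dots\le x_{p-1}\le1$, with $A_j=A$ and $\omega_j=\delta_j-\delta_{j+1}\ge0$.

Corollary 3 therefore gives an ideal formulation over products of such simplices, provided that their sets $A$ do not cross. The case $d=2$ is the one-hot result of [2].

## 7 Conclusion

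For tree-structured weights, one additional family of inequalities makes the hereditarily sharp formulation of [2] ideal for every number of pieces, and separation remains fast. For other weights, such as those of general pooled convolutions with overlapping patches, inequalities (3) remain valid but need not describe the hull. Three questions remain.

- Exactly which inequalities in (1c) are facet-defining?
- Can the $d^2$ term in the separation time be made nearly linear?
- How much do the comparison inequalities help in branch-and-cut, especially when costs or side constraints involve $z$?
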